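# Beyond the Error Floor: The Sharp Bit Rate for Stationarity in Federated Fine-Tuning with a Public Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated fine-tuning through public prompts promises communication that does not grow with the model. However, the convergence guarantee for Semantic Consensus contains the number of parameters, as well as an error floor caused by prompt shift and pseudo-label noise. We determine how far any protocol can improve on it.

Suppose the loss is public and nonnegative, with gradients bounded by $G$. Clients know their own data distributions, whose mixture is within KL divergence $\kappa$ of a public distribution on a finite set of texts. Computation is unrestricted. If uploads are free and the model is determined by $B$ broadcast bits, the minimax squared gradient norm over all model sizes and text spaces is

$$(1+o(1))\,\frac{G^2\kappa}{B\ln 2}\qquad\text{for each fixed }\kappa>0,\ B\to\infty .$$

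The lower bound comes from a nonconvex loss built on hyperbolic space. When uploads are also counted, $K$ clients need order $KG^2\kappa/\varepsilon^2$ bits in total to reach a small gradient norm $\varepsilon$. This many suffice, up to a factor logarithmic in client heterogeneity. Finally, a broadcast independent of model size is possible only if a suitable public distribution exists.

## 1 Introduction

Organizations that fine-tune a language model together are often limited by bandwidth. Abourayya, Kleesiek and Kamp [1] propose to exchange responses to public prompts in place of parameters. Each round of their protocol, FedCoFiT, has a cost independent of the number $d$ of parameters.

The accuracy that this cost buys is less clear. Their Theorem 1 bounds the mean squared gradient norm by optimization terms plus a floor of order

$$G^2\Big(\tau+\eta_{\rm pl}^2+\frac{d}{B_{\rm pub}}\Big),\tag{1}$$

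up to a confidence term. Here $\tau$ is the KL shift of the public prompts, $\eta_{\rm pl}$ is the pseudo-label error in total variation, and $B_{\rm pub}$ is the public batch size. None of these terms decreases with more rounds, and the last one brings back the model size. This raises the question: **How close to stationarity can $B$ bits bring a model of arbitrary size?**

We answer it, including the leading constant. For a public loss, all three terms in (1) can be removed. The mismatch between private and public data then sets the price of accuracy in bits.

Our contributions are the following.

- We prove that the optimal error with $B$ broadcast bits and free uploads is $(1+o(1))G^2\kappa/(B\ln2)$ for fixed $\kappa$ (Theorem 1). The upper bound involves no smoothness constant, initial gap or dimension.
- We construct a smooth loss that attains this constant (Lemma 2). Its gradient norm stays essentially at its initial value until almost the whole budget has been spent.
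- We give a protocol with one scalar message per link in each direction per round. Its total communication is optimal up to a logarithm, and up to a constant under moderate heterogeneity (Theorem 2).
- We show that closeness to a public distribution, measured by KL divergence plus total variation, is necessary (Theorem 3).

## 2 Related Work

Without assumptions on the data, distributed optimization requires communication linear in $d$ [2]. Norm-bounded linear models admit sublinear communication [3]. DeComFL [4] sends a constant number of scalars per round, but its rate is dimension-free only under a low effective rank assumption. For distillation on public inputs, Dubey and Huo [5] obtain quantization rates in a parametric model. Gopalan et al. [6] study the bits needed to estimate a single expectation.

Another route is to transmit examples. Stochastic gradient descent uses order $\varepsilon^{-4}$ of them for smooth losses [7]. Gribelyuk et al. [8] answer adaptive scalar queries on a domain $\mathcal Z$ from $\tilde O(\sqrt{\log|\mathcal Z|}/\varepsilon^2)$ examples, which take $\tilde O(\log^{3/2}|\mathcal Z|/\varepsilon^2)$ bits to send. Our cost is linear in $\kappa$, which is at most $\ln|\mathcal Z|$ for the uniform reference and can be much smaller.

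Our upper bounds use multiplicative weights over the data domain, following Hardt and Rothblum [9] and Feldman's analysis by KL radius [10]. The closest earlier work is that of Ghazi et al. [11]. They show that updates driven by Gaussian-perturbed vectors give dimension-free private answers to vector queries. Their updates are $d$-dimensional, and they do not count bits. The random walk in our Algorithm 1 is a form of Eldan's stochastic localization, which he used to decompose measures at low entropy cost [12].

Our hard instance combines the Hilbert embedding of hyperbolic space of Faraut and Harzallah [13] with spiked tensor data [14]. To our knowledge, neither the optimal order nor the constant was previously known for this problem.

## 3 Method

Let $\mathcal Z$ be a finite set of prompt–response pairs. Client $i\in\{1,\dots,K\}$ knows a distribution $P_i$ on $\mathcal Z$, which may be empirical. Put $P=K^{-1}\sum_iP_i$. For any distribution $Q$, write $F_Q(\theta)=\mathbb E_{z\sim Q}\,\ell(\theta;z)$. The objective is $F=F_P$. It equals the reference objective $\bar\Phi$ of [1], both halves of which are this risk. All parties share randomness.

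**Assumption 1 (Bounded gradients).** The loss $\ell:\mathbb R^d\times\mathcal Z\to[0,\infty)$ is public and continuously differentiable in $\theta$, with $\|\nabla\ell(\theta;z)\|\le G$ everywhere.

**Assumption 2 (Public reference).** A public distribution $\mu$ satisfies $\mathrm{KL}(P\|\mu)\le\kappa$, measured in nats, for a known $\kappa>0$.

In the setting of [1], let $\mu$ draw a public prompt and a uniform response of $\bar\ell$ tokens from the vocabulary $\mathcal V$, with shorter responses padded. The chain rule allows

$$\kappa=\tau+\bar\ell\ln|\mathcal V|.\tag{2}$$

No assumption on pseudo-labels is needed.

Both algorithms use two operations that require no private data. The first is **training on a public distribution**. Let $\theta_\delta(Q)$ be the first rational point, in a fixed enumeration, with $\|\nabla F_Q\|<\delta$. One exists because $F_Q+\delta\sqrt{1+\|\theta\|^2}$ has a minimizer. The second is **tilting**:

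$$\mathrm{Tilt}(Q,\theta,w)(z)\ \propto\ Q(z)\exp\langle w,\nabla\ell(\theta;z)\rangle .$$

We state the algorithms for $G=1$, which can be arranged by rescaling $\ell$.

**Algorithm 1: Drawing a public candidate** (parameters $\varepsilon,L>0$).

1. Set $\gamma=\frac1{3(L+1)}$, $\lambda=\frac{L+1}{L\varepsilon^2}$, $\eta=\sqrt{\gamma/\lambda}$, $n=\lceil2(L+2)/\gamma^2\rceil$ and $Q_0=\mu$.
2. For $t=0,\dots,n-1$, let $\theta^t=\theta_{\gamma\varepsilon/2}(Q_t)$, draw $w_t\sim N(0,I_d)$, and set $Q_{t+1}=\mathrm{Tilt}(Q_t,\theta^t,\eta w_t)$.
3. Return $\theta^t$ for a uniformly random $t$.

The parties draw a list of candidates from their shared randomness, and the server broadcasts the index of the best one. If one party knows $P$, this index is the only message. Otherwise, finding it may require very long uploads. The next algorithm avoids them.

**Algorithm 2: Scalar consensus** (parameter $\varepsilon$).

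1. Set $\delta=\varepsilon/2$, $\eta=1/256$, $T=\lceil4096\kappa/\varepsilon^2\rceil$ and $Q_0=\mu$.
2. For $t=0,\dots,T-1$:
   - Everyone computes $\theta^t=\theta_\delta(Q_t)$ and draws a shared $w_t\sim N(0,I_d)$.
   - Client $i$ uploads $\langle w_t,\nabla F_{P_i}(\theta^t)\rangle$, rounded to $\delta\sqrt K\,\mathbb Z$.
   - The server rounds the average to $S_t\in\delta\mathbb Z$ and broadcasts it.
   - Everyone sets $Q_{t+1}=\mathrm{Tilt}(Q_t,\theta^t,\eta S_tw_t)$.
3. Return $\theta^t$ for a shared uniformly random $t$.

Each rounding chooses one of the two adjacent grid points, without bias and with fresh randomness.

## 4 Theory

### 4.1 Broadcast Complexity

Suppose the final model is determined by $B$ broadcast bits and by randomness independent of the data. Once that randomness is fixed, at most $2^B$ outputs are possible, whatever the uploads and the number of rounds. The optimal normalized error is therefore

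$$\mathcal E(B,\kappa)=\sup_{\mathcal Z,\mu,d,\ell}\ \inf_{\mathcal L}\ \sup_{P:\,\mathrm{KL}(P\|\mu)\le\kappa}\ \frac1{G^2}\,\mathbb E\min_{\theta\in\mathcal L}\|\nabla F_P(\theta)\|^2 .$$

Here $\ell$ satisfies Assumption 1, and $\mathcal L$ is a random list of at most $2^B$ points whose law does not depend on $P$.

**Lemma 1 (Public candidates).** Under Assumption 1, let $\theta$ be the output of Algorithm 1 with $G=1$. Every $P$ with $\mathrm{KL}(P\|\mu)\le L\varepsilon^2$ satisfies

$$\Pr\big[\|\nabla F_P(\theta)\|\le\varepsilon\big]\ge\frac{e^{-L}}{80(L+2)^3}.$$

**Lemma 2 (A matching hard family).** Fix $\kappa>0$ and $\gamma\in(0,1/10)$. There is $R>0$ such that, for every sufficiently large integer $m$, there exist

- a finite $\mathcal Z$ and a distribution $\mu$ on it,
- a loss with Lipschitz gradient that satisfies Assumption 1 with $G=1+6\gamma$, and
- a random $P$ that always satisfies $\mathrm{KL}(P\|\mu)\le\kappa$,

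for which every fixed $\theta$ has

$$\Pr_P\Big[\|\nabla F_P(\theta)\|^2<\frac{1-3\gamma}{1+\gamma}\cdot\frac{\kappa}{Rm}\Big]\le e^{-(1-\gamma)R(m-1)}.$$

**Theorem 1 (Sharp rate).** As $B\to\infty$, uniformly in $\kappa>0$,

$$\mathcal E(B,\kappa)\le\Big(1+O\Big(\frac{\log B}{B}\Big)\Big)\frac{\kappa}{B\ln2}.$$

For every fixed $\kappa>0$,

$$\lim_{B\to\infty}\frac{B\ln2}{\kappa}\,\mathcal E(B,\kappa)=1.$$

*Proof.* For the upper bound, take $G=1$, $L=B\ln2-5\ln B$ and $\varepsilon^2=\kappa/L$. Draw $2^B-1$ independent candidates. By Lemma 1, the probability that none has gradient norm at most $\varepsilon$ is $e^{-\Omega(B^2)}$. Add $\theta_\delta(\mu)$ to the list. For small $\delta$, Pinsker's inequality bounds its squared gradient norm by $3\kappa$. The expected error is thus at most $\kappa/L+3\kappa e^{-\Omega(B^2)}$.

For the lower bound, apply Lemma 2 with the least $m$ such that $(1-\gamma)R(m-1)\ge B\ln2+\ln(1/\gamma)$. By a union bound, any list of $2^B$ points contains a point below the threshold of the lemma with probability at most $\gamma$. Averaging over the list gives

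$$\liminf_{B\to\infty}\frac{B\ln2}{\kappa}\,\mathcal E(B,\kappa)\ge\frac{(1-\gamma)^2(1-3\gamma)}{(1+\gamma)(1+6\gamma)^2}.$$

Let $\gamma\to0$. ∎

**Remark.** The lemmas are proved in Appendices A and B. In FedCoFiT a client also trains on its own data. For such a client, receiving at most $B$ bits, the worst-case lower bound holds with an extra factor $1-1/K$ (Appendix B.5). It therefore applies to every choice of encoder, clustering rule and local optimizer.

**Example: the budget of [1].** Their example broadcasts $M=1024$ responses per round, each with 128 two-byte tokens. With $\tau=0$, equation (2) gives $\kappa/(B\ln2)=1/M$. The bits of one such broadcast can therefore guarantee error about $G^2/1024$ at every model size. With $B_{\rm pub}=1024$, the bound of [1] exceeds the trivial bound $G^2$ once $d\ge27$.

### 4.2 Convergence with Short Uploads

We now count the expected number of bits on all links in both directions. Given the shared randomness, each link's possible transcripts must be prefix-free, so silence carries no information. Let

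$$\zeta^2=\sup_\theta\frac1K\sum_i\|\nabla F_{P_i}(\theta)-\nabla F(\theta)\|^2\le G^2$$

measure client heterogeneity.

**Theorem 2 (Total communication).**

(a) Under Assumptions 1 and 2, for $0<\varepsilon\le G$, Algorithm 2 gives all clients a common $\theta$ with $\mathbb E\|\nabla F(\theta)\|^2\le\varepsilon^2$. Its expected total communication is

$$O\Big(K\Big\lceil\frac{G^2\kappa}{\varepsilon^2}\Big\rceil\log\Big(2+\frac{\zeta^2}{K\varepsilon^2}\Big)\Big)\ \text{bits}.$$

(b) Let $K\ge2$ and $\varepsilon^2\le G^2\min\{\kappa,1\}/128$. There are a convex cross-entropy loss on responses of $\lceil\kappa\rceil$ binary tokens and a family of inputs satisfying both assumptions, with $\tau=0$ and $\zeta^2\le32\varepsilon^2$, such that the following holds. Any protocol that gives every client this accuracy on the family uses $\Omega(KG^2\kappa/\varepsilon^2)$ expected bits on some input.

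The bounds match up to a constant when the allowed heterogeneity $\zeta^2$ lies between $32\varepsilon^2$ and $O(K\varepsilon^2)$. The proof is in Appendix C.

### 4.3 Necessity of a Public Reference

Assumption 3 of [1] allows a KL shift and a total variation error. A condition of this form cannot be avoided.

**Theorem 3.** Let $\mathcal C$ be a nonempty set of distributions on $\mathcal Z$, and let $0<\varepsilon\le1/16$. Suppose that, for every loss satisfying Assumption 1 with $G=1$, some random list of at most $2^B$ points has $\mathbb E\min_{\theta\in\mathcal L}\|\nabla F_P(\theta)\|^2\le\varepsilon^2$ for all $P\in\mathcal C$. Then there is a single $\mu$ such that each $P\in\mathcal C$ has a $P'$ with

$$\mathrm{TV}(P,P')\le8\varepsilon,\qquad \mathrm{KL}(P'\|\mu)\le(2B+3)\ln2+\ln(1/\varepsilon).$$

The proof is in Appendix D. Conversely, replacing $P$ by $P'$ changes every gradient by at most $2G\,\mathrm{TV}(P,P')$. By Theorem 1, such a condition also suffices for gradient norm $O(G\varepsilon)$ with a broadcast independent of $d$.

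## 5 Discussion and Conclusion

The goal of [1], communication independent of model size, is achievable over the whole training run and with no error floor. Theorem 1 gives the exact asymptotic limit for the broadcast, and Theorem 2 gives the order of the total cost up to a logarithm.

These results are information-theoretic. We do not bound the cost of training on tilted distributions, and we claim no differential privacy. The sharp upper bound uses free uploads. The sharp lower bound uses responses whose length grows with $B$, whereas Theorem 2(b) uses a fixed length.

Different architectures are allowed if they are public. Applying the upper bounds to $K^{-1/2}\sum_i\ell_i(\theta_i;z)$ controls the clients' average squared gradient norm. We leave open whether the same rate holds when architectures are secret.

## Appendix A: Proof of Lemma 1

Define $M_t=\exp(-\lambda\,\mathrm{KL}(P\|Q_t))$. Then $M_t\le1$ and $M_0\ge e^{-L-1}$. We show that $M_t$ grows in expectation until the walk visits an $\varepsilon$-stationary point of $F_P$.

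**One step.** Condition on $Q_t$. Write $\phi(z)=\nabla\ell(\theta^t;z)$, $g=\mathbb E_P\phi$, $h=\mathbb E_{Q_t}\phi$ and $Z(w)=\mathbb E_{Q_t}e^{\eta\langle w,\phi\rangle}$. Then

$$M_{t+1}/M_t=e^{\lambda\eta\langle w_t,g\rangle}Z(w_t)^{-\lambda}.$$

Shift the Gaussian, use $\lambda\eta^2=\gamma$, and apply Jensen's inequality:

$$\mathbb E\frac{M_{t+1}}{M_t}=e^{\lambda\gamma\|g\|^2/2}\,\mathbb E\big[Z(w_t+\lambda\eta g)^{-\lambda}\big]\ge e^{\lambda\gamma\|g\|^2/2}\big(\mathbb EZ(w_t+\lambda\eta g)\big)^{-\lambda}.$$

Since $\|\phi\|\le1$, Hoeffding's lemma gives

$$\mathbb EZ(w_t+\lambda\eta g)=\mathbb E_{Q_t}e^{\eta^2\|\phi\|^2/2+\gamma\langle g,\phi\rangle}\le\exp\Big(\frac{\eta^2}2+\gamma\langle g,h\rangle+\frac{\gamma^2\|g\|^2}2\Big).$$

Suppose $\|g\|>\varepsilon$. Then $\langle g,h\rangle\le\gamma\|g\|^2/2$. Using $\lambda\varepsilon^2=1/(1-3\gamma)$, we obtain

$$\ln\mathbb E\frac{M_{t+1}}{M_t}\ge\frac\gamma2\big[(1-2\gamma)\lambda\|g\|^2-1\big]\ge\frac{\gamma^2}2 .$$

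**Stopping.** Let $H$ be the first $t$ with $\|\nabla F_P(\theta^t)\|\le\varepsilon$, or $\infty$ if there is none. Put $a_t=\mathbb E[M_t\mathbf 1\{H\ge t\}]$. The preceding bound gives $a_t\le\Pr[H=t]+e^{-\gamma^2/2}a_{t+1}$. Iterating,

$$\Pr[H<n]\ge M_0-e^{-n\gamma^2/2}\ge e^{-L}(e^{-1}-e^{-2}).$$

Given $H<n$, the returned index equals $H$ with probability $1/n$. Since $n\le18(L+2)^3$ and $18/(e^{-1}-e^{-2})<80$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

A penalty will confine all nearly stationary points to a surface that approximates a hyperbolic ball. On this surface the risk has almost constant slope, except near a hidden point $u$.

Choose $R$ so large that

$$c:=\frac{\kappa}{(1+\gamma)R}\le\gamma,\qquad e^{2\gamma R}\ge1/\gamma .$$

Put $s=\sqrt{1-e^{-2R}}$, $s'=(1+s)/2$ and $\beta=\sqrt{c/m}$. Let $u$ be uniform on the sphere of radius $s$ in $\mathbb R^m$.

Constants below may depend on $\kappa$ and $\gamma$, but never on $m$, $u$ or $\theta$. Derivatives are measured in operator norm.

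### B.1 Geometry and data

For an integer $J$, define

$$\xi(t)=\sum_{j=1}^J\frac{t^j}j,\qquad \Phi(x)=\Big(\frac{x^{\otimes j}}{\sqrt j}\Big)_{j=1}^J\in\mathbb R^N\quad(x\in\mathbb R^m,\ \|x\|\le1),$$

where $N=\sum_{j\le J}m^j$. Then $\langle\Phi(x),\Phi(y)\rangle=\xi(\langle x,y\rangle)$. With $a=\|x\|^2$ and $b=\langle x,u\rangle$, differentiation gives

$$\Gamma:=D\Phi(x)^\top D\Phi(x)=\xi'(a)I+\xi''(a)xx^\top,$$

$$V:=D\Phi(x)^\top(\Phi(x)-\Phi(u))=\xi'(a)x-\xi'(b)u .$$

For $J=\infty$ we have $\xi'(t)=1/(1-t)$ and $\Gamma^{-1}=(1-a)(I-xx^\top)$. Hence

$$V^\top\Gamma^{-1}V=(1-a)\Big[\frac a{1-a}-\frac{2b}{1-b}+\frac{s^2-b^2}{(1-b)^2}\Big]=1-q(x,u),$$

where

$$q(x,u)=\frac{(1-a)(1-s^2)}{(1-b)^2}.$$

On $\|x\|\le s'$, both $\Gamma$ and $V$ converge uniformly as $J\to\infty$, at a rate independent of $m$. Also $\Gamma\succeq I$. We can therefore fix a finite $J$ such that

$$V^\top\Gamma^{-1}V\ge1-\gamma-q(x,u)\qquad(\|x\|\le s').\tag{3}$$

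**The exceptional set.** Every fixed $x$ with $\|x\|<1$ satisfies

$$\Pr_u[q(x,u)>\gamma]\le e^{-(1-\gamma)R(m-1)}.\tag{4}$$

For $x=0$, we have $q=e^{-2R}\le\gamma$. Otherwise let $t$ be the cosine of the angle between $x$ and $u$. Then

$$(1-b)^2\ge(1-a)(1-s^2t^2)\ge(1-a)(1-t^2).$$

Thus $q>\gamma$ implies $1-t^2\le e^{-2(1-\gamma)R}$. The variable $1-t^2$ has density proportional to $y^{(m-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Substituting $y=\alpha y'$ shows that $\Pr[1-t^2\le\alpha]\le\alpha^{(m-1)/2}$, which proves (4).

**The data.** Use a single prompt, with responses $\mathcal Z=\{\pm1\}^N$ and $\mu$ uniform. Let $P=P_u$ be the product distribution with mean $\sqrt c\,\Phi(u)$. A sign with mean $v$ has divergence

$$\sum_{k\ge1}\frac{v^{2k}}{2k(2k-1)}\le\frac{v^2(1+v^2)}2$$

from a uniform sign. Each coordinate has $v^2\le c$, so

$$\mathrm{KL}(P_u\|\mu)\le\tfrac12c(1+c)\,\xi(s^2)\le c(1+\gamma)R=\kappa .$$

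### B.2 The penalty and the retraction

Extend $\Phi$ to $\mathbb R^m$ by multiplying the blocks $j\ge2$ by a fixed smooth function of $\|x\|^2$ that equals 1 on $[0,1]$ and vanishes beyond 2. The $k$th derivative of $x^{\otimes j}$, applied to unit vectors, is a sum of at most $j^k$ elementary tensors. Hence the first three derivatives of $\Phi$ are $O(1)$ everywhere. The first block ensures that $\Gamma=D\Phi^\top D\Phi\succeq I$ everywhere.

Take $d=N$. For $\theta\in\mathbb R^N$, let $x$ be its first block and let $e=\theta-\Phi(x)$. The first block of $e$ is zero, and $De\,D\Phi(x)=0$.

Fix a smooth convex function $\rho$ that vanishes on $[0,s]$, has $0<\rho'\le1$ on $(s,\infty)$, and has bounded second derivative. Define

$$h(\theta)=\sqrt{1+\|e\|^2}+\rho(\|x\|).$$

Then $\|\nabla h\|=O(1)$. Differentiating in the last $N-m$ coordinates, and then along the columns of $D\Phi(x)$, gives

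$$\|\nabla h\|\ge\frac{\|e\|}{\sqrt{1+\|e\|^2}},\qquad D\Phi(x)^\top\nabla h=\rho'(\|x\|)\frac x{\|x\|},\tag{5}$$

where the last expression is zero at $x=0$.

Next put $D\Phi^+=\Gamma^{-1}D\Phi^\top$, and define

$$X(\theta)=x+D\Phi(x)^+e,\qquad Y(\theta)=\Phi(X(\theta)).$$

For $\|e\|\le1$, the first two derivatives of $X$ are $O(1)$. Since $De=I-D\Phi\,Dx$, we have $DX=D\Phi(x)^++O(\|e\|)$. Consequently

$$Y=\Phi(x)+O(\|e\|),\qquad DY=\Pi_x+O(\|e\|),\tag{6}$$

where $\Pi_x$ is the orthogonal projection onto the range of $D\Phi(x)$. Because $Y$ factors through $\mathbb R^m$, the rank of $DY$ is at most $m$.

Let $U_r=\{\theta:\|x\|<s+r,\ \|e\|<r\}$. Fix $r\in(0,1/2)$ so small that, on $U_{2r}$,

$$\|x\|\le s',\qquad\|X\|<1,\qquad\|DY\|\le1+\gamma .$$

Let $\chi(\theta)\in[0,1]$ be a product of smooth cutoffs in $\|x\|^2$ and $\|e\|^2$, equal to 1 on $U_r$ and supported in $U_{2r}$. Its first two derivatives are $O(1)$.

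### B.3 A loss with bounded gradients

Put

$$f_z(\theta)=\chi(\theta)\,\langle z,Y(\theta)\rangle/\sqrt m .$$

We truncate $f_z$ so that its gradient is bounded for every $z$, while its mean gradient barely changes.

We use the convex concentration inequality [15, Theorem 6.10]. If $z$ has independent coordinates in $[-1,1]$ and $\psi$ is convex and $\Lambda$-Lipschitz, then

$$\Pr[\psi(z)>\mathbb E\psi+t]\le e^{-t^2/(8\Lambda^2)}.\tag{7}$$

**Regular responses.** Call $z$ *regular* if each block $z^{(j)}$, viewed as a $j$-linear form on $\mathbb R^m$, has norm at most $C_0\sqrt m$.

The unit sphere has a $1/(2j)$-net of size at most $(1+4j)^m$. The norm of the form is at most twice its largest absolute value on tuples from the net. Each such value is a 1-Lipschitz linear function of $z$ whose mean has absolute value at most 1. By (7) and a union bound, a large constant $C_0$ makes $z$ regular with probability $1-e^{-\Omega(m)}$ under $P_u$.

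For regular $z$, the function $y\mapsto\langle z,\Phi(y)\rangle/\sqrt m$ and its first two derivatives are $O(1)$ on the unit ball. By the chain rule, $\|\nabla^2f_z\|=O(1)$ everywhere.

**Truncation.** Fix a smooth $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $|\sigma|\le2$ and $|\sigma'|\le1$. Fix a smooth $\omega$ with values in $[0,1]$ that equals 1 up to $(1+2\gamma)^2$ and vanishes beyond $(1+3\gamma)^2$. For regular $z$ set

$$\tilde f_z=\tau_0\,\sigma(f_z/\tau_0)\,\omega(\|\nabla f_z\|^2),$$

and otherwise set $\tilde f_z=0$. The Hessian bound gives $\|\nabla\tilde f_z\|\le1+3\gamma+O(\tau_0)$. Choose the constant $\tau_0>0$ so that this is at most $1+4\gamma$. Choose a constant $\lambda_0>0$ so that $\lambda_0\|\nabla h\|\le\gamma$ everywhere. The loss is

$$\ell(\theta;z)=\lambda_0h(\theta)+\tfrac12\beta\,\chi(\theta)\|Y(\theta)\|^2-\tilde f_z(\theta)+2\tau_0 .$$

It is nonnegative and smooth. Its Hessian is bounded, since that of $h$ is bounded and the other nonconstant terms have compact support. For large $m$, its gradient norm is at most $1+6\gamma$.

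**The truncation is rarely active.** Fix $\theta$. We have $\nabla f_z=A^\top z/\sqrt m$, where $A=\chi DY+Y\nabla\chi^\top$. Here $\|A\|=O(1)$, and the rank bound gives $\|A\|_{\rm F}\le(1+\gamma)\sqrt m+O(1)$. Therefore

$$\mathbb E\|\nabla f_z\|^2\le\frac{\|A\|_{\rm F}^2+\|A^\top\mathbb Ez\|^2}m\le(1+\gamma)^2+o(1).$$

Also $\mathbb Ef_z=O(\beta)$. The functions $\pm f_z(\theta)$ and $\|\nabla f_z(\theta)\|$ are convex and $O(m^{-1/2})$-Lipschitz in $z$.

By (7), with probability $1-e^{-\Omega(m)}$ the response is regular, $|f_z(\theta)|<\tau_0$ and $\|\nabla f_z(\theta)\|<1+2\gamma$. On this event $\tilde f_z=f_z$ near $\theta$. Cauchy–Schwarz then gives $\|\mathbb E\nabla(\tilde f_z-f_z)\|\le e^{-\Omega(m)}$. Uniformly in $\theta$ and $u$, we conclude that

$$\nabla F_{P_u}=\lambda_0\nabla h+\beta\,\nabla\Big[\chi\cdot\big(\tfrac12\|Y\|^2-\langle\Phi(u),Y\rangle\big)\Big]+o(\beta).\tag{8}$$

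### B.4 Locating the small gradients

Suppose $\|\nabla F_{P_u}(\theta)\|^2<(1-3\gamma)\beta^2$. The bracket in (8) has gradient $O(1)$, so $\|\nabla h\|=O(\beta)$. By (5), both $\|e\|$ and $\rho'(\|x\|)$ are $O(\beta)$. For large $m$ this places $\theta$ in $U_r$, where $\chi=1$.

Multiply (8) by $D\Phi(x)^\top$, and use (5) and (6):

$$D\Phi(x)^\top\nabla F_{P_u}=\beta V+\nu x+o(\beta).$$

Here $\nu\ge0$, and $\nu=0$ unless $\|x\|>s$. If $\|x\|>s$, then $|b|\le a$, so

$$\langle x,V\rangle=\sum_{j\le J}(a^j-b^j)\ge0 .$$

The matrix $\Gamma^{-1}$ maps $x$ to a positive multiple of itself. Thus $\nu\,x^\top\Gamma^{-1}V\ge0$ in every case. Since $D\Phi\,\Gamma^{-1/2}$ has orthonormal columns,

$$\|\nabla F_{P_u}\|\ge\|\Gamma^{-1/2}D\Phi^\top\nabla F_{P_u}\|\ge\beta\sqrt{V^\top\Gamma^{-1}V}-o(\beta).$$

If $q(x,u)\le\gamma$, then (3) contradicts our supposition for large $m$. A small gradient therefore forces $\|x\|\le s'$ and $q(x,u)>\gamma$. Now (4) and $\beta^2=\kappa/((1+\gamma)Rm)$ prove Lemma 2. ∎

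### B.5 A receiver with its own data

Let $K\ge2$ and $\alpha=1-1/K$. Give the receiver $\mu$, and give every other client $P_u$, constructed with $\kappa/\alpha$ in place of $\kappa$. By convexity, the mixture has divergence at most $\kappa$.

The probability estimates of B.3 also hold under $\mu$, and hence under the mixture. Its mean is $\alpha\sqrt c\,\Phi(u)$, so the proof applies with $\beta=\alpha\sqrt{c/m}$. This gives $\beta^2=\alpha\kappa/((1+\gamma)Rm)$. The receiver's data do not depend on $u$, so the union bound in Theorem 1 applies to its fewer than $2^{B+1}$ possible outputs.

## Appendix C: Proof of Theorem 2

Take $G=1$.

### C.1 Upper bound

**One step.** Condition on $Q_t$, and define $\phi,g,h$ as in Appendix A. Now $\|h\|\le\delta$. Write $S=S_t$ and $f(z)=\langle w_t,\phi(z)-h\rangle$. The divergence $\mathrm{KL}(P\|Q_t)$ decreases by

$$\eta S\,\mathbb E_Pf-\ln\mathbb E_{Q_t}e^{\eta Sf}.$$

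Rounding is unbiased, so

$$\mathbb E[S\,\mathbb E_Pf]=\langle g,g-h\rangle\ge(\|g\|^2-\delta^2)/2 .$$

By Hoeffding's lemma, each of the two rounding stages adds sub-Gaussian variance at most $\delta^2/4$. Hence $S$ is centered and sub-Gaussian with variance parameter $v^2=\|g\|^2+\delta^2/2\le4$. This gives $\mathbb ES^{2k}\le2\,k!\,(2v^2)^k$ [15, Theorem 2.1]. The same bound holds for $f(z)$ with 4 in place of $v^2$. By Cauchy–Schwarz, $\mathbb E|Sf(z)|^k\le2\,k!\,(4v)^k$.

Using $\mathbb E_{Q_t}f=0$ and $\ln y\le y-1$,

$$\mathbb E\ln\mathbb E_{Q_t}e^{\eta Sf}\le2\sum_{k\ge2}(4\eta v)^k\le64\eta^2v^2=\eta v^2/4 .$$

The expected decrease is therefore at least $\eta(\|g\|^2/4-5\delta^2/8)$.

**Telescope.** The divergence starts at most $\kappa$ and stays nonnegative, so

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{1024\kappa}T+\frac{5\delta^2}2\le\varepsilon^2 .$$

**Bits.** Send each grid index $n$ with a prefix-free code of length $O(\log(2+n^2))$. Averaged over clients and rounds, an uploaded index has second moment at most $2+2(\varepsilon^2+\zeta^2)/(K\delta^2)$. A broadcast index has average second moment at most 5. Jensen's inequality gives the stated cost. ∎

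### C.2 Lower bound

This is a standard rate–distortion argument. Put $k=\lceil\kappa\rceil$, $\beta^2=\kappa/k$ and $m=\lfloor\beta^2/(64\varepsilon^2)\rfloor$. The hypothesis gives $m\ge1$, and hence $m\ge\beta^2/(128\varepsilon^2)$.

Let $\mu$ be uniform on pairs $(x,y)\in[m]\times\{\pm1\}^k$, and take

$$\ell(\theta;x,y)=\sum_{j\le k}\ln\big(1+e^{-y_j\theta_{x,j}/\sqrt k}\big).$$

Its gradient norm is at most 1. Draw $u\in\{\pm1\}^{m\times k}$ uniformly. Under $P_u$, the prompt is uniform and the tokens are independent with means $\beta u_{x,j}$.

Give $P_u$ to $\lceil K/2\rceil$ clients and $\mu$ to the rest. Then $\mathrm{KL}(P\|\mu)\le k\beta^2=\kappa$ and $\zeta^2\le\beta^2/(4m)\le32\varepsilon^2$. With $\alpha=\lceil K/2\rceil/K\ge1/2$,

$$\partial_{x,j}F=\frac{\tanh\big(\theta_{x,j}/(2\sqrt k)\big)-\alpha\beta u_{x,j}}{2m\sqrt k}.$$

If the signs of $\theta$ differ from $u$ on a fraction $p$ of the coordinates, then $\|\nabla F\|^2\ge p\beta^2/(16m)\ge4p\varepsilon^2$. Every client must therefore have $\mathbb Ep\le1/4$. By subadditivity and concavity of entropy, its output carries at least $mk(1-H_2(1/4))\ge mk/6$ bits of information about $u$, where $H_2$ is the binary entropy.

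A client holding $\mu$ learns about $u$ only through its link. That link's expected transcript length is thus at least $mk/6\ge\kappa/(768\varepsilon^2)$. Sum over the $\lfloor K/2\rfloor$ such clients. ∎

## Appendix D: Proof of Theorem 3

Put $N=2^{B+2}$, $\delta=8\varepsilon$ and $\Lambda=2N/\delta$. Choose any $P^1\in\mathcal C$, and set $A_1=\mathcal Z$. For $j=2,\dots,N$, try to choose $P^j\in\mathcal C$ such that

$$A_j=\Big\{z:P^j(z)>\Lambda\sum_{i<j}P^i(z)\Big\}\quad\text{satisfies}\quad P^j(A_j)>\delta .$$

**If some step $j$ fails.** Let $\mu$ be the average of $P^1,\dots,P^{j-1}$. Given $P\in\mathcal C$, let $P'$ be $P$ conditioned on $\{z:P(z)\le\Lambda\sum_{i<j}P^i(z)\}$. Then $\mathrm{TV}(P,P')\le\delta$ and $P'\le2\Lambda N\mu$. Hence

$$\mathrm{KL}(P'\|\mu)\le\ln(2\Lambda N)=\ln(2^{2B+3}/\varepsilon),$$

as required.

**If every step succeeds.** For $i<j$ we have $P^i(A_j)\le1/\Lambda$. Label each $z$ by the largest $j$ with $z\in A_j$, and let $v^j\in\mathbb R^N$ be the law of the label under $P^j$. For $i<j$,

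$$v^j_j-v^i_j\ge\delta-\frac{N-j}\Lambda-\frac1\Lambda\ge\frac\delta2=4\varepsilon .$$

Let $\ell$ be $1/\sqrt2$ times the softmax cross-entropy for this label. It satisfies Assumption 1 with $G=1$, and

$$\nabla F_{P^j}(\theta)=(\mathrm{softmax}(\theta)-v^j)/\sqrt2 .$$

Each $\theta$ therefore has $\|\nabla F_{P^j}(\theta)\|^2<2\varepsilon^2$ for at most one $j$. Any list of $2^B=N/4$ points has error at least $\frac34\cdot2\varepsilon^2>\varepsilon^2$, averaged over $j$. This contradicts the hypothesis, so some step must fail. ∎
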